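\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Approximate Demographic Parity Is PSPACE-Complete\\ for Three Groups in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under exact demographic parity, the best squared-loss predictor is given by a
Wasserstein barycenter. For a fixed number of groups it can be computed in
polynomial time in any dimension. Approximate demographic parity asks only that
every two group prediction distributions lie within a Wasserstein tolerance. We
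show that this relaxation is much harder once predictions are vectors. With
three groups and a $W_2$ constraint in the plane, computing the optimal risk to
a prescribed number of digits is PSPACE-complete. Hardness holds for every
$W_p$ in dimension four. When the dimension is part of the input,
inverse-polynomial accuracy is already W[1]-hard.

The cause is a formula for the optimum that holds for any number of groups and
any dimension. Each prediction is an average of scores along a random walk
through the groups, and a walk that returns to its group need not return to its
point. As a result, three groups with two score values each can have a unique
optimum supported on Cantor sets. We also give approximation schemes whose
output meets the tolerance exactly.
\end{abstract}

\section{Introduction}

Demographic parity (DP) asks that predictions have one distribution across
sensitive groups. For squared loss, optimal transport gives a full answer: move
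each group's score distribution to the Wasserstein barycenter
\citep{chzhen2020,legouic2020}. If the scores take finitely many values, so does
the barycenter, and for a fixed number of groups it solves a linear program of
polynomial size \citep{anderes2016}.

Because exact parity can cost much accuracy, \citet{wang2026} propose
\textbf{approximate demographic parity}. Each group keeps its own prediction
distribution, subject to a bound $\epsilon$ on all pairwise Wasserstein
distances. For real-valued predictions they reduce this problem to an
optimization over quantile functions. They solve it in closed form for two
groups and ask for analytic solutions with more groups.

Many systems issue several scores per person, and parity of each coordinate
does not imply parity of the vector. Exact DP extends to vectors with the same
barycenter solution. One might expect the relaxed problem to follow, since it is
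convex and, with two groups, is solved by moving part of the way to the
barycenter. We show that this expectation fails in the first remaining case,
three groups in two dimensions.

The difference lies in which distributions are coupled. A barycenter is coupled
to each group, and these couplings form a star. Pairwise constraints form a
triangle. On the line this does not matter, because all couplings match equal
ranks. In the plane, the three optimal maps around the triangle compose to a
nontrivial dynamical system. We show that it can be an irrational rotation, and
that it can carry out an arbitrary polynomial-space computation.

\subsection*{Our Contributions}

\begin{itemize}
\item \textbf{Structure of the optimum.} For every number of groups and every
dimension, we express the optimal $W_2$-constrained prediction as a random-walk
average of scores (Theorem~\ref{thm:walk}). We then solve an example with three
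two-point score distributions whose optimal prediction distributions are
non-atomic and live on Cantor sets (Theorem~\ref{thm:cantor}).

\item \textbf{Approximation with exact feasibility.} We give an algorithm whose
output satisfies the constraints and has risk within $\eta$ of the optimum. It
runs in polynomial time for each fixed $\eta$. In fixed dimension it is also
polynomial in $1/\eta$ (Theorem~\ref{thm:scheme}).

\item \textbf{Computational complexity.} Our main result is that computing the
optimal risk to high precision is PSPACE-complete for three unweighted samples
in the plane (Theorem~\ref{thm:pspace}). In unrestricted dimension, even
polynomial dependence on $1/\eta$ is impossible for three groups unless
$\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:w1}). Exact parity is solvable
in polynomial time on all of these instances.
\end{itemize}

\paragraph{Related work.}
Our problem is the vector form of the squared-loss problem of \citet{wang2026}.
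Other Wasserstein relaxations are solved by geodesics to the barycenter.
\citet{chzhen2022} prove this when unfairness is the dispersion around a
barycenter, and \citet{lince2026} treat penalties for two groups.
\citet{xu2023} give a geodesic description for average pairwise disparity under
their assumptions. The minimizer in Theorem~\ref{thm:cantor} is also the unique
minimizer under a penalty on the sum of squared pairwise distances, so such a
description cannot hold for arbitrary score distributions.

The closest complexity results concern barycenters. They are computable in
polynomial time in fixed dimension \citep{ab2021} and NP-hard when both the
dimension and the number of measures grow \citep{ab2022}. Finding a
\emph{sparsest} barycenter, a nonconvex problem, is NP-hard for three planar
measures \citep{borgwardt2021}. Our problem is convex, and our PSPACE bound
fixes both parameters. Its penalized form is Wasserstein propagation on a graph
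\citep{solomon2014}, so our proof also shows that this problem is PSPACE-hard
when the supports are free. In a continuum version, \citet{lavenant2019} showed
that locally optimal couplings need not come from one joint distribution.

Several of our tools are borrowed. The chain in Lemma~\ref{lem:path} is a vector
Frenkel--Kontorova model \citep{aubry1983}. The absence of mass splitting in
Theorem~\ref{thm:walk} parallels \citet{anderes2016} and the graph theorem of
\citet{mather1991}; see \citet{bernard2007} for the link with transport.
Theorem~\ref{thm:cantor} reduces to the lattice gas of \citet{hubbard1978}.
Storing two strings in the two coordinates of the plane goes back to
\citet{moore1990}. We hide a coloring by permuting colors \citep{gmw1991} and by
additive sharing \citep{isw2003}. The incidence vectors in
Theorem~\ref{thm:w1} adapt those of \citet{ab2022}.

Section~\ref{sec:setup} describes the population optimum.
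Section~\ref{sec:approx} gives the algorithm, Section~\ref{sec:complexity} gives
the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. All
proofs are in the appendix.

\section{Problem Setup and Population Characterization}\label{sec:setup}

Let $Y\in\R^d$ be a square-integrable response, $X$ the features, and
$S\in\{1,\dots,K\}$ the group, with $r_s=\mathbb P(S=s)>0$. The score is
$f^*(X,S)=\E(Y\mid X,S)$. Its distribution $\mu_s$ in group $s$ is assumed to
have compact support. Predictors may use $S$ and may randomize. We write
$|\cdot|$ for the Euclidean norm and $W_p$ for the corresponding Wasserstein
distance.

\subsection{The Constrained Transport Problem}

The risk of a predictor $f$ is $\E|Y-f^*|^2+\E|f^*-f|^2$. Within group $s$, the
pair $(f^*,f)$ couples $\mu_s$ with the prediction distribution $\nu_s$, and
every coupling comes from a randomized predictor. The least excess risk under
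approximate parity is therefore
\begin{equation}\label{eq:problem}
V_p=\min\Big\{\sum_{s=1}^K r_sW_2^2(\mu_s,\nu_s):\
W_p(\nu_i,\nu_j)\le\epsilon\ \text{ for all }i<j\Big\}.
\end{equation}
We take $p=2$ unless stated otherwise and write $V=V_2$.

We use three standard facts. First, projection onto the convex hull of the
scores increases no distance and strictly improves any prediction outside that
hull. The minimum is thus attained, by compactness, and minimizers live on the
hull. For scores in the unit ball, moving every score by at most $h$ changes
$V_p$ by at most $4h$. Second, $W_2^2$ is jointly convex under mixtures. Third,
$W_2^2$ equals the squared distance between the means plus $W_2^2$ between the
centered distributions.

\subsection{Characterization via a Random Walk}

For weights $\lambda_{ij}=\lambda_{ji}\ge0$ with $\lambda_{ii}=0$, define
\begin{equation}\label{eq:penalized}
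\mathcal L(\nu)=\sum_s r_sW_2^2(\mu_s,\nu_s)+\sum_{i<j}\lambda_{ij}W_2^2(\nu_i,\nu_j),
\qquad \kappa_s=r_s+\sum_j\lambda_{sj}.
\end{equation}
Consider the walk on groups that, from $s$, moves to $j$ with probability
$\lambda_{sj}/\kappa_s$ and stops with probability $r_s/\kappa_s$. Denote its
path by $s_0,\dots,s_\tau$.

\begin{theorem}[Random-walk formula]\label{thm:walk}
If $\epsilon>0$, there are weights $\lambda_{ij}$ such that every solution of
\eqref{eq:problem} minimizes $\mathcal L$.

For any $r_s>0$ and $\lambda_{ij}\ge0$, let $\nu$ minimize $\mathcal L$. Then
there are optimal transport maps $\zeta_s$ from $\nu_s$ to $\mu_s$ and, whenever
$\lambda_{ij}>0$, mutually inverse optimal maps $T_{ij}$ and $T_{ji}$ between
$\nu_i$ and $\nu_j$. For $\nu_s$-almost every $y$, they satisfy
\begin{align}
\kappa_s y&=r_s\zeta_s(y)+\sum_j\lambda_{sj}T_{sj}(y),\label{eq:local}\\
y&=\E\big[\zeta_{s_\tau}\circ T_{s_{\tau-1}s_\tau}\circ\cdots\circ T_{s_0s_1}(y)\mid s_0=s\big].
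\label{eq:walk}
\end{align}
\end{theorem}

Here $\zeta_s(y)$ is the score of a member of group $s$ who receives prediction
$y$, and $T_{sj}(y)$ is the prediction of that person's counterpart in group
$j$. On the line, all distributions can be coupled by rank. The first step of
the proof then gives
\begin{equation}\label{eq:line}
\mathbf Q(u)=(R+\Lambda)^{-1}R\,\mathbf Q^*(u),
\end{equation}
where $\mathbf Q^*$ and $\mathbf Q$ collect the score and prediction quantiles,
$R=\operatorname{diag}(r_s)$, and $\Lambda$ is the graph Laplacian of
$(\lambda_{ij})$. This is the stationarity system in the appendix of
\citet{wang2026}. Each prediction there mixes only $K$ scores. In higher
dimension $T_{31}\circ T_{23}\circ T_{12}$ need not be the identity, and the
series \eqref{eq:walk} need not collapse.

\subsection{A Closed-Form Solution on Cantor Sets}

\begin{theorem}[Finite scores, singular optimum]\label{thm:cantor}
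Let $K=3$, $r_s=1/3$, and $u_s=(\cos\frac{s\pi}3,\sin\frac{s\pi}3)$. For every
irrational $\alpha\in(0,1)$ and every $\epsilon\ge3$, there are
$b_1,b_2,b_3\in\R^2$ such that, for
\[
\mu_s=\alpha\,\delta_{b_s+u_s}+(1-\alpha)\,\delta_{b_s-u_s},
\]
problem \eqref{eq:problem} has a unique solution. Each $\nu_s$ is non-atomic,
and its support is a Cantor set of Hausdorff dimension zero. The map
$T_{31}\circ T_{23}\circ T_{12}$ is measurably isomorphic to rotation of the
circle by $\alpha$.
\end{theorem}

For these scores, every exactly fair optimum takes at most eight values
\citep{anderes2016}. Interpolating between the scores and a barycenter also
gives finitely many values. No such rule is optimal at tolerance $\epsilon$, and
no finite grid contains the solution.

\section{Approximation Procedure}\label{sec:approx}

From now on an \emph{instance} consists of rational $r_s$ and $\epsilon$,
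together with one list of rational points in the unit ball for each group. The
distribution $\mu_s$ is uniform on its list, with repetitions allowed. This is
the plug-in problem for a calibration sample. Let $N$ be the total number of
points and let $\mathsf{size}$ be the bit length of the instance.

Fix a rational $h>0$. The procedure has three stages.
\begin{enumerate}
\item Choose a finite set $\cZ$ in the unit ball that comes within $h$ of every
point in the convex hull of the scores.
\item Minimize $\sum_sr_sW_2^2(\mu_s,\nu_s)$ over distributions on $\cZ$, with
the enlarged tolerance $\epsilon+2h$. This is a linear program in the couplings
of the pairs $(\mu_s,\nu_s)$ and $(\nu_i,\nu_j)$. Call its value $V_\cZ$ and its
solution $\nu$.
\item Return $\hat\nu_s=(1-w)\nu_s+w\nu_1$, where
$w=1-\epsilon^2/(\epsilon+2h)^2$. Predict through an optimal coupling of $\mu_s$
and $\hat\nu_s$.
\end{enumerate}

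\begin{theorem}[Feasible approximation]\label{thm:scheme}
The output is feasible for \eqref{eq:problem}, its objective value is at most
$V+20h$, and $V-16h\le V_\cZ\le V+4h$. Consequently, for $\eta\in(0,1)$ and any
number of groups, a feasible solution within $\eta$ of the optimum can be
computed in time $\mathsf{size}^{O(1/\eta^2)}$. For fixed $d$, it can be
computed in time polynomial in $\mathsf{size}$ and $1/\eta$.
\end{theorem}

The error bound does not depend on $\epsilon$, $K$ or $d$. We next ask whether
the running times can be improved.

\section{Computational Complexity}\label{sec:complexity}

A high-precision algorithm computes $V$ within $\eta$ in time polynomial in
$\mathsf{size}$ and $\log(1/\eta)$. Such algorithms exist in three cases. If
$\epsilon=0$ and either $K$ or $d$ is fixed, they are the barycenter algorithms
of \citet{anderes2016} and \citet{ab2021}. If $K=2$, the triangle inequality and
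geodesic interpolation give $V=r_1r_2\{W_2(\mu_1,\mu_2)-\epsilon\}_+^2$. If
$d=1$, then \eqref{eq:line} shows that the optimal quantiles are step functions
on a known partition into at most $N$ intervals, which leaves a convex program
in $KN$ variables.

To state the remaining case, let \textsc{Fair-Value} be the following problem.
Given an instance and rationals $v$ and $\eta>0$ in binary, decide whether
$V_p\le v$ or $V_p\ge v+\eta$, under the promise that one of these holds.

\begin{theorem}[Three groups in the plane]\label{thm:pspace}
For $K=3$, $p=2$ and $d\ge2$, \textsc{Fair-Value} is PSPACE-complete under
polynomial-time many-one reductions. It is hard already for $d=2$, equal group
weights, equal sample sizes and $\epsilon=1$.

For each fixed $K\ge3$, it is PSPACE-hard when $p=2$ and $d\ge2$, and for every
$p\in[1,\infty]$ when $d\ge4$.
\end{theorem}

Thus there is no high-precision algorithm unless $\mathrm P=\mathrm{PSPACE}$.
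Unless $\mathrm{NP}=\mathrm{PSPACE}$, there are not even short, efficiently
checkable certificates for high-precision upper or lower bounds on $V$.

The gap $\eta$ in this theorem is exponentially small. The next result concerns
inverse-polynomial accuracy, which is the scale of sampling error.

\begin{theorem}[Inverse-polynomial accuracy]\label{thm:w1}
Fix $K\ge3$ and $p\in[1,\infty]$, and let $d$ be part of the input. Unless
$\mathrm{FPT}=\mathrm W[1]$, no algorithm computes $V_p$ within $\eta$ in time
polynomial in $\mathsf{size}$ and $1/\eta$.
\end{theorem}

The hypothesis says that $k$-cliques in $n$-vertex graphs cannot be found in
time $g(k)n^{O(1)}$ for any computable $g$. It follows from the exponential time
hypothesis \citep{cygan2015}. Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering\small
\caption{\textbf{Computing $V$ within $\eta$.} Each column asks for running time
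polynomial in $\mathsf{size}$ and in the stated quantity.}\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Setting & $1/\eta$ & $\log(1/\eta)$\\
\midrule
Exact parity, $K$ or $d$ fixed & yes & yes\\
Approximate parity, $K=2$ or $d=1$ & yes & yes\\
Approximate parity, $K=3$, fixed $d\ge2$ & yes & PSPACE-complete\\
Approximate parity, $K=3$, arbitrary $d$ & W[1]-hard & PSPACE-complete\\
\bottomrule
\end{tabular}
\end{table}

Both lower bounds also apply to algorithms that list near-optimal feasible
distributions, since the risk of such a list is computable by linear
programming. Neither depends on the scores having atoms, because spreading each
score over a tiny cube barely changes $V_p$.

\section{Conclusion}\label{sec:conclusion}

For vector predictions, replacing exact parity by a pairwise tolerance changes
the nature of the problem. The optimum is governed by the dynamics of transport
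maps around cycles of groups. Three groups in the plane are enough for Cantor
supports and for PSPACE-completeness. These are worst-case results, and
Theorem~\ref{thm:scheme} shows that moderate accuracy remains attainable in low
dimension.

We have not shown membership in PSPACE for $K\ge4$, where
Theorem~\ref{thm:scheme} with a cubic grid gives only exponential time. Hardness
for $p\ne2$ in dimensions two and three is also open.

\appendix
\section{Proofs of the Main Results}

We first prove the two general results. We then study groups arranged in a
cycle, which is the setting for the Cantor example and both lower bounds.

\subsection{The formula and the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
The idea is to improve one group at a time by a weighted average. Problem
\eqref{eq:problem} is convex under mixtures, and equal distributions are
strictly feasible. The Lagrange multiplier theorem under Slater's condition
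therefore gives the first claim.

\emph{The local equation.} Let $\nu$ minimize $\mathcal L$. By projection, it is
supported on the convex hull of the scores. Fix one optimal coupling for each
term of $\mathcal L$. For a given $s$, take any joint law of $y\sim\nu_s$,
$x\sim\mu_s$ and $y_j\sim\nu_j$ under which $(y,x)$ and each $(y,y_j)$ follow
these couplings. Put $\bar y=(r_sx+\sum_j\lambda_{sj}y_j)/\kappa_s$. Replacing
$\nu_s$ by the law of $\bar y$ lowers $\mathcal L$ by at least
$\kappa_s\E|y-\bar y|^2$. Hence $y=\bar y$ almost surely.

\emph{The couplings are maps.} Now take $x$ and the $y_j$ conditionally
independent given $y$. The conditional variance of $\bar y$ is zero. So are
those of $x$ and of each $y_j$ with $\lambda_{sj}>0$, which are therefore
functions of $y$. This proves \eqref{eq:local}. The argument applies at both
ends of each pair, so $T_{ji}=T_{ij}^{-1}$ almost everywhere.

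All maps preserve the relevant measures, so we may iterate \eqref{eq:local}
outside a null set. The supports are bounded and the walk stops almost surely,
which gives \eqref{eq:walk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Rounding an optimum to $\cZ$ moves each distribution by at most $h$ in $W_2$.
All distances are at most $2$, so $V_\cZ\le V+4h$. By convexity,
$W_2^2(\hat\nu_i,\hat\nu_j)\le(1-w)(\epsilon+2h)^2=\epsilon^2$. Next,
\[
W_2^2(\mu_s,\nu_1)\le W_2^2(\mu_s,\nu_s)+4(\epsilon+2h),
\qquad w\le\frac{4h}{\epsilon+2h}.
\]
By convexity again, the objective at $\hat\nu$ is at most $V_\cZ+16h$. It is at
least $V$ by feasibility. This proves the bounds.

Take $h=\eta/20$. One valid choice of $\cZ$ is the part of $(h/d)\Z^d$ in the
unit ball, as rounding toward zero shows. Another is the set of averages of
$k=\lceil h^{-2}\rceil$ scores, which has at most $N^k$ elements. Indeed, a
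point of the hull is the mean of a random score, and the average of $k$
independent copies has mean squared error at most $1/k$ (Maurey's argument).
These two choices give the two running times.
\end{proof}

\subsection{Groups arranged in a cycle}

Fix $m\ge3$ and $\theta\in(0,1)$, and put $\lambda=\theta/(1-\theta)^2$ and
$c=(1+\theta)/(1-\theta)$. For finitely supported $\mu_t$, indexed modulo $m$,
the \emph{cycle problem} is
\[
\cE(\mu)=\min_\nu\sum_{t=1}^m\big\{W_2^2(\mu_t,\nu_t)+\lambda W_2^2(\nu_t,\nu_{t+1})\big\}.
\]
A \emph{process} is a bounded random sequence $(x_t)_{t\in\Z}$ whose law is
invariant under the shift by $m$. Processes used together are jointly invariant.
Write $\ip xy=\E\sum_{t=1}^mx_t\cdot y_t$ and $\|x\|^2=\ip xx$. Call $x$
\emph{admissible} if $x_t\sim\mu_t$ for all $t$. Define
\[
(\cA y)_t=y_t+\lambda(2y_t-y_{t-1}-y_{t+1}),\qquad
(\cG x)_t=\frac1c\sum_{j\in\Z}\theta^{|j|}x_{t+j}.
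\]
The operator $\cA$ annihilates the sequences $\theta^{t}$ and $\theta^{-t}$, and
it maps $\theta^{|t|}$ to $c\,\mathbf 1\{t=0\}$. Thus $\cA$ and $\cG$ are
inverse on bounded sequences. Both are symmetric for $\ip\cdot\cdot$, and the
weights of $\cG$ sum to one.

\begin{lemma}[Path formula]\label{lem:path}
We have $\cE(\mu)=\min\{\|x\|^2-\ip x{\cG x}:x\text{ admissible}\}$. If $x$ is
optimal and $y=\cG x$, then each $(y_t,y_{t+1})$ is an optimal coupling of its
marginals. Every minimizer $\nu$ consists of the marginals of such a $y$, which
can be chosen so that each $y_t$ determines the whole sequence $x$.
\end{lemma}

\begin{proof}
For admissible $x$ and $y=\cG x$, summation by parts gives
\[
\|x\|^2-\ip xy=\|x-y\|^2+\lambda\,\E\sum_{t=1}^m|y_{t+1}-y_t|^2\ \ge\ \cE(\mu).
\]
The inequality is strict if some $(y_t,y_{t+1})$ is not optimally coupled.
Conversely, let $\nu$ be a minimizer and use the maps of
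Theorem~\ref{thm:walk}. Draw $y_0\sim\nu_0$, impose $y_{t+1}=T_{t,t+1}(y_t)$ for
all $t\in\Z$, and set $x_t=\zeta_t(y_t)$. Then \eqref{eq:local} says $\cA y=x$,
and equality holds above.
\end{proof}

Means separate from this problem. If $\mu_t$ has mean $b_t$, then $\cE(\mu)$ is
the value for the centered distributions plus $\|b\|^2-\ip b{\cG b}$. The
minimizers are the centered ones translated by $\cG b$. The correction is
computed by solving one linear system.

The next lemma forces an optimal process to follow prescribed transitions.

\begin{lemma}[Locking]\label{lem:lock}
For each step $t\to t+1$, label the atoms of $\mu_t$ and of $\mu_{t+1}$ so that
every label has the same mass on both sides. Call a pair of atoms \emph{legal}
if their labels agree. Suppose that legal pairs are at distance at most $a_t$
and all other pairs are at distance at least $4a_t/3$, where $a_t>0$. If
$\theta\le\min_ta_t/(100\max_ta_t)$, then every optimal process makes only legal
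steps, almost surely.
\end{lemma}

\begin{proof}
We show that rematching the illegal steps would lower the transport cost. Let
$x$ be optimal and $y=\cG x$. Put $\ell_t=|x_{t+1}-x_t|$, $D_t=|y_t-x_t|$ and
$D_t^+=D_{t+1}$. Let $I_t$ indicate that step $t$ is illegal, and let
$H=\|\ell I\|$. Write $\underline a$ and $\bar a$ for the smallest and largest
$a_t$.

By the triangle inequality, $D$ is at most the convolution of $\ell$ with a
nonnegative kernel of mass $\omega=c^{-1}\sum_j|j|\theta^{|j|}=2\theta/(1-\theta^2)$.
Since $\ell\le\bar a+\ell I$ and $\|I\|\le H/\underline a$,
\[
\max\{\|DI\|,\|D^+I\|\}\le\omega\bar a\|I\|+\omega H\le H/20 .
\]
The illegal steps thus contribute at least $(0.9H)^2$ to
$\E\sum_{t=1}^m|y_{t+1}-y_t|^2$.

On the event $I_t=1$, each label still has equal mass on the two sides. We can
therefore recouple the laws of $(x_t,y_t)$ and $(x_{t+1},y_{t+1})$ restricted to
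this event so that the labels agree. The marginals do not change. By Minkowski's
inequality, the recoupled mass contributes at most
$(\frac34H+\|DI\|+\|D^+I\|)^2\le(0.85H)^2$. The original couplings are optimal
by Lemma~\ref{lem:path}, so $H=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cantor}]
We solve the cycle problem with $m=3$, $\theta=1/200$ and $b_s=0$. We then use
translations to make all three constraints tight.

\emph{Reduction to signs.} Label the steps $1\to2$ and $2\to3$ by the sign of
the atom $\pm u_s$. Legal pairs are at distance $1$ and the others at distance
$\sqrt3$. Use a single label, with $a_t=2$, for the remaining step. By
Lemma~\ref{lem:lock}, an optimal process has the form $x_{3k+s}=\sigma_ku_s$,
where $\sigma$ is a stationary sequence of signs with
$\mathbb P(\sigma_k=1)=\alpha$. Every such $\sigma$ gives an admissible process.
With $\rho=\theta^3$,
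\[
c\ip x{\cG x}=\text{const}+2\kappa\sum_{k\ge1}\rho^k\,\E\sigma_0\sigma_k,
\qquad
\kappa=\sum_{s,s'}\theta^{s'-s}u_s\cdot u_{s'}
=3+\theta+\theta^{-1}-\frac{\theta^2+\theta^{-2}}2<0 .
\]
So $\sigma$ must minimize $\sum_k\rho^k\E\sigma_0\sigma_k$.

\emph{The optimal signs.} Expanding the squares gives
\[
\sum_{n\ge1}\rho^n\,\E(\sigma_1+\dots+\sigma_n)^2
=\frac{\rho}{(1-\rho)^2}\Big(1+2\sum_{k\ge1}\rho^k\,\E\sigma_0\sigma_k\Big).
\]
The number of plus signs in a window of length $n$ is an integer with mean
$n\alpha$. The $n$th term is thus smallest exactly when this number is
$\lfloor n\alpha\rfloor$ or $\lceil n\alpha\rceil$ almost surely. Define $h_0=0$
and $h_{k+1}-h_k=\mathbf 1\{\sigma_k=1\}$. All terms are minimized at once by
\begin{equation}\label{eq:sturm}
h_k=\lfloor U+k\alpha\rfloor,\qquad U\sim\operatorname{Unif}(0,1).
\end{equation}
Hence any optimal $\sigma$ minimizes every term. The numbers $h_k-k\alpha$ then
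lie within distance one of each other. Let $U\in[0,1]$ be their supremum.
Shifting $\sigma$ adds $\alpha$ to $U$ modulo one, so stationarity and
irrationality make $U$ uniform. Since $U+k\alpha-1\le h_k\le U+k\alpha$,
equation \eqref{eq:sturm} holds almost surely. The optimal process, and
therefore the minimizer $\nu$, is unique.

\emph{The supports.} By Lemma~\ref{lem:path}, $y_s$ and $U$ determine each
other. So $\nu_s$ is non-atomic, and one trip around the triangle acts as
rotation by $\alpha$. The word $(\sigma_k)_{|k|\le n}$ takes at most $2n+2$
values and determines $y_s$ within $O(\rho^n)$. The support thus has Hausdorff
dimension zero. It is compact, totally disconnected and without isolated points,
so it is a Cantor set.

\emph{The constraints.} Let $\nu_s^\circ$ be the centered version of $\nu_s$,
and put $w_{ij}=W_2(\nu_i^\circ,\nu_j^\circ)\le2$. As $\epsilon\ge3$, there is a
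triangle $q_1,q_2,q_3$ with side lengths $(\epsilon^2-w_{ij}^2)^{1/2}$. Choose
$b_s$ so that $\mu_s$ has mean $(\cA q)_s$. The unique minimizer of the cycle
problem is now $\nu^\circ$ translated by $q$, and its three pairwise distances
equal $\epsilon$. Any other feasible triple has a larger cycle objective and no
larger penalty. It therefore has larger risk.
\end{proof}

\subsection{Three groups simulate a long cycle}

\begin{lemma}\label{lem:reduce}
Fix a rational $\theta\le1/100$. Let $m$ be a multiple of $12$, and let
$\mu_1,\dots,\mu_m$ be uniform on equally long lists of rational points in the
ball of radius $1/100$ in $\R^d$, where $d\ge2$. Given a rational
$\gamma\in(0,1)$, one can compute in polynomial time a three-group instance in
$\R^d$, with equal weights, equal sample sizes and tolerance $1$, and rationals
$A\ge(\gamma/m)^{O(1)}$ and $A'$ such that
\[
|V-A\,\cE(\mu)-A'|\le A\gamma .
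\]
The same holds for every $V_p$, $p\in[1,\infty]$, with an instance in
$\R^{d+2}$.
\end{lemma}

\begin{proof}
We place the $m$ distributions along a closed curve and assign them to the three
groups in turn. Large translations then turn the penalty into a constraint.

\emph{From $m$ groups to three.} Let $o_1,\dots,o_m$ be the lattice points, in
cyclic order, on the boundary of a square of side $m/4$ in a coordinate plane.
Consecutive points are at distance $1$, and other distinct points are at
distance at least $\sqrt2$. Let \emph{cloud} $t$ be $\mu_t$ translated by $o_t$.
Let $\tilde\mu_s$ be the equal mixture of the clouds with $t\equiv s\pmod3$. We
claim that $\cE(\tilde\mu)$ is $3/m$ times the cycle value of the $m$ clouds.

Mixing a minimizer for the clouds gives one inequality, by convexity. For the
other, at each step of the three-cycle give the label $t$ to cloud $t$ on the
source side and to cloud $t+1$ on the target side. Legal pairs are at distance
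at most $1.02$. An illegal pair joins distinct nonconsecutive clouds, so its
distance exceeds $1.39$. By Lemma~\ref{lem:lock}, an optimal process visits the
clouds in cyclic order. The event that $x_t$ lies in cloud $t$ is then the same
for all $t$, has probability $3/m$, and is invariant under the shift by $m$.
Conditioning on it gives an admissible process for the clouds, with objective
\[
\frac m3\sum_{t=1}^m\E\big[(|x_t|^2-x_t\cdot(\cG x)_t)\mathbf 1\{x_t\in\text{cloud }t\}\big]
=\frac m3\,\cE(\tilde\mu).
\]
This proves the claim.

Now center each $\tilde\mu_s$. The resulting distributions $\mu_s^\circ$ lie in
the ball of radius $m$. Their cycle value $\cE^\circ$ equals $(3/m)\cE(\mu)$
plus a computable rational. Let $\nu^\circ$ be a minimizer. It is centered and
lies in the same ball.

\emph{From the penalty to the $W_2$ constraint.} Put
$\epsilon=\lceil Cm^4/\gamma\rceil$ for a large constant $C$. Let $n_1,n_2,n_3$
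be an equilateral triangle of side $\epsilon$ centered at the origin, so that
$\cA n=(1+3\lambda)n$. Let group $s$ have the distribution $\mu_s^\circ$
translated by $(1+3\lambda)n_s$. The means contribute
$9\lambda^2\epsilon^2+3\lambda\epsilon^2$ to the cycle value. A feasible triple
has penalty at most $3\lambda\epsilon^2$, so
$3V\ge\cE^\circ+9\lambda^2\epsilon^2$.

For the reverse bound, take a triangle $n'$ with side lengths
$\{\epsilon^2-W_2^2(\nu_i^\circ,\nu_j^\circ)\}^{1/2}$. It can be placed within
$O(m^2/\epsilon)$ of $n$. Translating $\nu^\circ$ by $n'$ makes all three
distances equal to $\epsilon$. The part of the cycle objective that involves the
means is a quadratic minimized at $n$, so it rises by only $O(m^4/\epsilon^2)$.
In particular,
\begin{equation}\label{eq:convert}
3V=\cE^\circ+9\lambda^2\epsilon^2+O(m^3/\epsilon).
\end{equation}

\emph{Other orders $p$.} Place the triangle $n$ in two additional coordinates.
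Since $V_1\le V_p\le V_\infty$, it suffices to prove the upper bound in
\eqref{eq:convert} for $V_\infty$ and the lower bound for $V_1$. Write a
prediction in group $s$ as $(y_s,n_s+w_s)$, and put
$u_s=(n_{s+1}-n_s)/\epsilon$. For any coupling of groups $s$ and $s+1$, let
$a_s=u_s\cdot(w_{s+1}-w_s)$ and $b_s=|y_{s+1}-y_s|$. Because
$3n_s=\epsilon(u_{s-1}-u_s)$, the summed loss in the added coordinates is
\begin{equation}\label{eq:extra}
\sum_s\E|w_s-3\lambda n_s|^2
=9\lambda^2\epsilon^2+\sum_s\E|w_s|^2-2\lambda\epsilon\sum_s\E a_s .
\end{equation}

For $p=\infty$, take $y_s\sim\nu_s^\circ$ and couple consecutive groups by the
maps $T_{s,s+1}$. Put $\kappa=36m^4/\epsilon^2$. Define $w_s$ as a function of
$y_s$ by
\[
w_s\cdot u_{s-1}=0,\qquad
w_s\cdot u_s=\frac{|T_{s,s+1}(y_s)-y_s|^2+\kappa}{2\epsilon}.
\]
Then $|w_s|\le3m^2/\epsilon$ and $-2\epsilon a_s=b_s^2+\kappa$. Coupled
predictions are at squared distance
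$\epsilon^2-\kappa+|w_{s+1}-w_s|^2\le\epsilon^2$. The triple is therefore
feasible, and \eqref{eq:extra} gives the upper bound.

For $p=1$, take a solution, so that $|y_s|\le m$, and use optimal $W_1$
couplings. Then $\E\{(\epsilon+a_s)^2+b_s^2\}^{1/2}\le\epsilon$. For real $a$
and $0\le b\le2m$,
\[
b^2\le a^2+2\epsilon\big[\{(\epsilon+a)^2+b^2\}^{1/2}-\epsilon-a\big]+12m^3/\epsilon .
\]
Indeed, the bracket is always nonnegative, which settles the case $|a|\ge2m$.
Otherwise the bracket is at least $b^2/(2\epsilon+6m)$. Taking expectations
gives $-2\epsilon\E a_s\ge\E b_s^2-\E a_s^2-12m^3/\epsilon$. Moreover,
$\lambda\sum_s\E a_s^2\le4\lambda\sum_s\E|w_s|^2\le\sum_s\E|w_s|^2$. So
\eqref{eq:extra} is at least
$9\lambda^2\epsilon^2+\lambda\sum_s\E b_s^2-O(m^3/\epsilon)$. Adding the loss in
the original coordinates gives the lower bound.

\emph{Normalization.} Divide all points by $\epsilon$. The tolerance becomes
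$1$, and the scores lie well inside the unit ball. For large $C$, equation
\eqref{eq:convert} gives the claim with $A=1/(m\epsilon^2)$ and error at most
$A\gamma/2$. Finally, round the three translation vectors to rational vectors
within $A\gamma/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pspace}}

We build a planar cycle problem whose optimal process runs a program. Each
$\mu_t$ has at most nine atoms, so $x_t$ holds only two symbols. The rest of the
memory is stored in the low-order digits of $(\cG x)_t$. Since the marginals are
prescribed, we also need a program whose local statistics are known without
running it.

A \emph{periodic graph} has vertex set $\{1,\dots,n\}\times\Z$ and a
shift-invariant set of edges, each within one layer or between consecutive
layers. Deciding whether it is $3$-colorable is PSPACE-hard. Indeed, periodic
$3$-satisfiability, in which a finite list of clauses on two consecutive layers
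of variables is imposed at every shift, is PSPACE-complete
(\citealp{orlin1981}; \citealp[Chapter~19]{papa1994}). The usual reduction to
coloring applies layer by layer. Each layer gets its own palette triangle, and
each palette vertex is joined to the two differently named palette vertices of
the next layer.

\paragraph{Step 1: A program with known local statistics.}
Identify $\F_3$ with $\{-1,0,1\}$. The program has a register of $L=4n$ cells
with values in $\F_3$, and it repeats one \emph{round} forever. At the start of
a round the register stores two consecutive layers. Each vertex has two cells,
whose sum in $\F_3$ is its color.

For each edge $uv$ among these vertices, the program subtracts the two cells of
$v$ from the corresponding cells of $u$, tests that the cells of $u$ have
nonzero sum, and adds the cells of $v$ back. It then resets the cells of the
older layer to arbitrary values, which represent the next layer, and rearranges
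the register for the next round. A round is thus a fixed list of polynomially
many instructions of four kinds: swap two adjacent cells, add or subtract an
adjacent cell, test two adjacent cells, or reset the leftmost cell.

Suppose that $3^L$ consecutive rounds pass all tests. Then two rounds start from
the same register. Repeating the rounds between them gives a two-sided infinite
run, and hence a proper coloring.

Conversely, suppose the graph is colorable. By the pigeonhole principle it has a
periodic coloring. Shift it uniformly over its period and permute the three
colors uniformly, obtaining a stationary random coloring $\chi$. Store vertex
$u$ as $(\omega_u,\chi_u-\omega_u)$, where the $\omega_u$ are independent and
uniform. We call the resulting run the \emph{honest run}. Call two cells a
\emph{critical pair} while they are the two cells of one vertex and both hold
differences. This depends only on the position in the program. At every moment
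of the honest run:
\begin{quote}
Each cell is uniform on $\F_3$. A critical pair is uniform on
$\mathcal D=\{(a,b)\in\F_3^2:a+b\ne0\}$. Every other pair of cells is uniform on
$\F_3^2$.
\end{quote}
To see this, condition on $\chi$. Each cell is then a nonconstant affine
function of $\omega$. The linear parts of two cells are linearly independent
unless the cells are the two unmodified cells of one vertex $u$, or a critical
pair. In these two cases the first cell is uniform and independent of the sum.
The sum is $\chi_u$, which is uniform, or $\chi_u-\chi_v$ for an edge $uv$,
which is uniform on $\{-1,1\}$.

\paragraph{Step 2: Running the program through a two-cell buffer.}
A \emph{sweep} passes over the register from one end to the other. It reads the
first cell into a buffer. It then repeatedly reads the next cell, applies a
bijection of $\F_3^2$ to the buffer, and writes out the earlier of the two
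cells. Finally it writes the last cell. We perform a round by an even number $J$
of sweeps in alternating directions, with $J$ polynomial in $n$. Each sweep
executes at most one instruction, and all its other bijections are the identity.

\emph{Turn} $j$ consists of the writes of sweep $j$ and the reads of sweep
$j+1$. Each reset is assigned to its own turn following a left-to-right sweep,
with idle sweeps inserted as needed.

Let $B$ be a multiple of $12$, to be chosen in Step 5, and put
$\rho=\theta^{2B}$ and $G=4BL$. Sweep $j$ starts at time $t_j$. For
$k=0,\dots,L-1$, it reads at time $t_j+2Bk$ and writes at time $t_j+2Bk+3B$.
The next sweep starts $G_j$ time units after the last write, where $G_j=G+4B$ at
a reset turn and $G_j=G$ otherwise. The duration $m$ of a round is a multiple of
$12$.

The \emph{state} at time $t$ is the content of the buffer, recorded before the
bijection is applied. A symbol read at time $a$ enters the state at the step
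$a-1\to a$. A symbol written at time $b$ leaves it at the step $b\to b+1$. All
other steps preserve the state. All states are \emph{allowed}, except that a
critical pair must lie in $\mathcal D$. A \emph{legal path} is a two-sided
sequence of allowed states that follows these rules. Write
$\beta_t\in\{-1,0,1\}$ for the symbol read or written at time $t$. It is a
function of the state at time $t$.

A legal path passes all tests, but it need not read what it wrote earlier. Call
a turn \emph{faulty} if the register read differs from the register written in a
cell that is not being reset. To detect faults, give the $k$th read of a sweep
the weight $h_t=\rho^k$ and the $k$th write the weight $h_t=\rho^{L-1-k}$.
Define the real numbers
\[
P_j=\sum_{\text{writes $t$ of turn $j$}}h_t\beta_t,\qquad
F_j=\sum_{\text{reads $t$ of turn $j$}}h_t\beta_t .
\]
Because the direction reverses, each cell has the same weight in both sums. A
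cell being reset has the smallest weight, $\rho^{L-1}$.

\paragraph{Step 3: Placing the states in the plane.}
For a read or write at time $t$ in turn $j$, let $e_t=(1,0)$ if $j$ is odd and
$e_t=(0,1)$ if $j$ is even. Reads and writes of one sweep thus use orthogonal
directions. We assign to each state at time $t$ a rational position $z_t$, with
period $m$ in $t$, as follows.

The empty buffer sits at the origin. Just before a read and just after a write,
a buffer holding one symbol $\sigma$ sits at $(10\sigma,0)$. At a read time $a$
and a write time $b$, we require
\begin{equation}\label{eq:jump}
z_a=z_{a-1}+\beta_ae_a,\qquad z_b=z_{b+1}+\beta_be_b .
\end{equation}
These rules prescribe distinct positions for the states at both ends of every
interval on which the state is constant. Any two configurations of distinct
labeled points in the plane can be joined without collisions, by moving the
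points one at a time along polygonal paths. Only finitely many pairs of
configurations occur. So there is an absolute constant $\delta\in(0,1/4]$ such
that, for all $B$ above an absolute constant, we can fill in these intervals
with steps of length at most $\delta$ while keeping distinct states at least
$4\delta$ apart. All positions are bounded by an absolute constant.

For a legal path, put $y=z+y^-+y^+$, where
\[
y_t^-=\sum_{\text{reads }a>t}\theta^{a-t}\beta_ae_a,\qquad
y_t^+=\sum_{\text{writes }b<t}\theta^{t-b}\beta_be_b .
\]
Let $\xi_t=-c\,\theta^{G_j}h_t^2\beta_te_t$ if $t$ is a read or write of turn
$j$, and let $\xi_t=0$ otherwise. Define
\[
x=\cA y+\xi .
\]

We claim that $x_t$ depends only on $t$ and the state at time $t$. Write
$\mathbf 1_a$ for the indicator sequence of time $a$. Since $\cA$ annihilates
$\theta^{\pm t}$,
\begin{equation}\label{eq:tails}
\cA y^-=\lambda\sum_{\text{reads }a}\beta_ae_a(\mathbf 1_{a-1}-\theta\mathbf 1_a),\qquad
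\cA y^+=\lambda\sum_{\text{writes }b}\beta_be_b(\mathbf 1_{b+1}-\theta\mathbf 1_b).
\end{equation}
The state at time $t$ determines both neighboring states unless $t=a-1$ for a
read $a$, or $t=b+1$ for a write $b$. At $t=a-1$, equation \eqref{eq:jump} shows
that the unknown symbol enters $(\cA z)_t$ only through $-\lambda\beta_ae_a$.
This cancels against \eqref{eq:tails}. The case $t=b+1$ is the same, which
proves the claim. These formulas also give $|x_t-z_t|\le C_0\theta$ for an
absolute constant $C_0$, whenever $\theta\le1/100$.

Fix a rational $\theta\le\min\{\delta/100,\delta/(8C_0)\}$. Distinct states then
have distinct values of $x_t$. Let $\mu_t$ be the law of $x_t$ when the state is
uniform on the allowed states. There are $1$, $3$, $6$ or $9$ of these, so
$\mu_t$ is uniform on a list of $18$ points.

We now apply Lemma~\ref{lem:lock}. Label a read step by the buffer before it, a
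write step by the buffer after it, and every other step by the state. The label
masses agree, because both coordinates are uniform on $\F_3^2$ and on
$\mathcal D$, and only the identity or a swap is applied to a critical pair. At
reads and writes, the $z$-positions of legal pairs are within $1$ and those of
illegal pairs are at least $9$ apart, so $a_t=2$ works. At the other steps these
distances are at most $\delta$ and at least $3\delta$. Passing from $z$ to $x$
changes distances by at most $\delta/4$, so $a_t=2\delta$ works. Hence
\emph{every optimal process for $\cE(\mu)$ is a random legal path}. By Step 1,
the honest run, if there is one, is admissible.

\paragraph{Step 4: Evaluating the objective.}
Consider an admissible random legal path. Write $\equiv$ for equality up to
expectations of explicit functions of single states. Such terms are fixed by the
marginals and are computable in polynomial time. For example, $\|x\|^2\equiv0$.
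We have
\[
\ip x{\cG x}=\ip y{\cA y}+2\ip\xi y+\ip\xi{\cG\xi}.
\]

In each step one of the two states determines the other, so
$\ip z{\cA z}\equiv0$. By \eqref{eq:tails}, also $\ip z{\cA y^\pm}\equiv0$. Since
$y^-_{a-1}-\theta y^-_a=\theta\beta_ae_a$, we get $\ip{y^-}{\cA y^-}\equiv0$, and
likewise $\ip{y^+}{\cA y^+}\equiv0$. Only the interaction of $y^+$ with $y^-$
remains. Using $\lambda(\theta^{-1}-\theta)=c$,
\[
\ip y{\cA y}\equiv2\ip{y^+}{\cA y^-}
=2c\,\E\sum_a\sum_{b<a}\theta^{a-b}\beta_a\beta_b\,e_a\cdot e_b ,
\]
where $a$ ranges over the reads of one round and $b$ over all earlier writes.
Pairs in the same sweep vanish by orthogonality. For a pair in turn $j$, we have
$e_a=e_b$ and $\theta^{a-b}=\theta^{G_j}h_ah_b$. All other pairs are separated by
at least two gaps between sweeps. Summing the geometric series gives
\begin{equation}\label{eq:cross}
\ip y{\cA y}\equiv2c\,\E\sum_{j=1}^J\theta^{G_j}P_jF_j+O(J\theta^{2G}).
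\end{equation}
Here and below the implied constants are absolute.

If $t$ is a write, then
\[
e_t\cdot y_t=e_t\cdot z_t+\sum_{t'}\frac{h_{t'}}{h_t}\beta_{t'}+O(\theta^G),
\]
where $t'$ ranges over the earlier writes of the same sweep. The same formula
holds for a read, with $t'$ ranging over the later reads of the same sweep.
Multiplying by $-2c\theta^{G_j}h_t^2\beta_t$ and summing produces the
off-diagonal terms of $P_j^2$ and $F_j^2$. Their diagonal terms depend on single
states. Therefore
\begin{equation}\label{eq:squares}
2\ip\xi y\equiv-c\,\E\sum_{j=1}^J\theta^{G_j}(P_j^2+F_j^2)+O(J\theta^{2G}).
\end{equation}

Finally, $|\ip\xi{\cG\xi}|\le\|\xi\|^2=O(J\theta^{2G})$. Combine
\eqref{eq:cross} and \eqref{eq:squares}, and note that $\theta^G=\rho^{2L}$. For
a computable rational $E_0$, we obtain
\begin{equation}\label{eq:energy}
\|x\|^2-\ip x{\cG x}=E_0+c\rho^{2L}\big\{\Phi+O(J\rho^{2L})\big\},
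\qquad
\Phi=\E\sum_{j=1}^J\theta^{G_j-G}(P_j-F_j)^2 .
\end{equation}

\paragraph{Step 5: Separating the two cases.}
The factor $\theta^{G_j-G}$ is $\rho^2$ at a reset turn and $1$ otherwise. In
the honest run, $P_j=F_j$ at an ordinary turn and $|P_j-F_j|\le2\rho^{L-1}$ at a
reset turn. Hence $\Phi\le4J\rho^{2L}$ for that run.

Now suppose the graph is not colorable, and assume $\rho\le1/5$. If the heaviest
cell on which the two registers differ has weight $\rho^i$, then
$|P_j-F_j|\ge\rho^i\{1-2\rho/(1-\rho)\}\ge\rho^i/2$. A faulty ordinary turn has
$i\le L-1$, and a faulty reset turn has $i\le L-2$. Either contributes at least
$\rho^{2L-2}/4$. By Step 1, every $3^L$ consecutive rounds contain a faulty
turn. Stationarity then gives $\Phi\ge3^{-L}\rho^{2L-2}/4$ for every admissible
random legal path.

Choose $B=O(L+\log J)$ so that $3^LJ\rho^2$ is below a sufficiently small
absolute constant, and put $\Gamma=c\,3^{-L}\rho^{4L-2}$. By
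Lemma~\ref{lem:path} and \eqref{eq:energy},
\[
\cE(\mu)\le E_0+\Gamma/12\ \text{ if the graph is colorable},\qquad
\cE(\mu)\ge E_0+\Gamma/6\ \text{ otherwise}.
\]
The period $m$ and all bit lengths are polynomial in $n$. Rescale the points by
an absolute constant and apply Lemma~\ref{lem:reduce}, with $\gamma$ equal to a
quarter of the rescaled gap. This proves hardness for $K=3$, in dimension two
for $p=2$ and in dimension four for every $p$.

Adding zero coordinates does not change $V_p$. Neither does splitting a group
into several copies: a solution can be copied, and conversely one may keep the
copy with the smallest loss. This covers larger $d$ and $K$.

\paragraph{Step 6: Membership in PSPACE.}
Let $K=3$ and $p=2$. Take $h=\eta/30$ and the cubic grid $\cZ$, whose points
have polynomial bit length. By Theorem~\ref{thm:scheme}, it suffices to decide
whether $V_\cZ\le v+4h$.

Form a directed multigraph with nodes $(s,y)$, where $s$ is taken modulo $3$ and
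$y\in\cZ$. For each atom $x$ of $\mu_s$ and all $y,y'$, include an edge marked
$(s,x)$ from $(s,y)$ to $(s+1,y')$. By gluing through $y$, a consistent system
of couplings gives a circulation with mass $\mu_s(\{x\})$ on the edges marked
$(s,x)$. Conversely, such a circulation gives consistent couplings with the same
costs. Attach to each edge a vector with at most $N+4$ coordinates. It records
the mark, the loss $r_s|x-y|^2$, and the cost $|y-y'|^2$ in a coordinate
reserved for the pair $(s,s+1)$. The question is whether the total vector of
some circulation satisfies at most $N+4$ given linear conditions.

A circulation is a nonnegative combination of simple cycles. By
Carath\'eodory's theorem, at most $N+4$ cycles give the same total. A
nondeterministic machine guesses these cycles edge by edge. It stores only the
first and current nodes, a counter up to $3|\cZ|$, and the totals, all of
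polynomial bit length. It then solves a linear program for the weights of the
cycles. Savitch's theorem places the problem in PSPACE. \qed

\subsection{Proof of Theorem~\ref{thm:w1}}

We encode a clique in $k$ consecutive groups of a cycle. A translation symmetry
takes care of the marginals.

Given a graph on $n$ vertices with parts $U_1,\dots,U_k$, deciding whether it
has a clique with one vertex in each part is W[1]-hard in the parameter $k$
\citep[Chapter~13]{cygan2015}. Assume that $k\ge3$ and that every two parts are
joined by an edge. Identify the vertices with distinct elements of $\F_q$, where
$q$ is a prime with $n<q\le2n$. Put $\phi(u)=(u,u^2,u^3)$ and, for $i<j$,
\[
D_{ij}=\{\phi(u)-\phi(v):u\in U_i,\ v\in U_j,\ uv\text{ an edge}\}\subset\F_q^3 .
\]

\emph{A symmetric form of the problem.} A clique exists if and only if there are
$g_1,\dots,g_k\in\F_q^3$ with $g_i-g_j\in D_{ij}$ for all $i<j$. A clique gives
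such elements through $\phi$. Conversely, write
$g_i-g_j=\phi(u_{ij})-\phi(u_{ji})$ with adjacent $u_{ij}\in U_i$ and
$u_{ji}\in U_j$. For distinct $i,j,l$, the triples $\{u_{ij},u_{jl},u_{li}\}$
and $\{u_{il},u_{ji},u_{lj}\}$ have the same first three power sums. Since
$q>3$, Newton's identities make them equal. Comparing their members of $U_i$
gives $u_{ij}=u_{il}$, so these vertices form a clique.

\emph{The cycle problem.} Take $\theta=1/100$. Use one coordinate for each
$(i,g,j,g')$ with $i<j$ and $g-g'\in D_{ij}$. In this coordinate, let the vector
$x_i(g)$ have entry $\theta^{-(j-i)}$, let $x_j(g')$ have entry $1$, and let all
other vectors have entry $0$. Then each map $x_i$ is injective, and
\[
\theta^{j-i}x_i(g)\cdot x_j(g')=\mathbf 1\{g-g'\in D_{ij}\},\qquad
|x_i(g)|^2\le kq^3\theta^{-2k}.
\]
Let $m$ be the least multiple of $12$ above $3k+\log_2(16k^3q^3)$. For $i\le k$,
let $\mu_i$ be uniform on the $q^3$ vectors $x_i(g)$. For $k<t\le m$, let
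$\mu_t=\delta_0$, listed $q^3$ times.

For an admissible process, $c\ip x{\cG x}-\|x\|^2$ is twice the expected number
of pairs $i<j$ with $g_i-g_j\in D_{ij}$, plus a contribution from different
periods. That contribution lies between $0$ and $4k^3q^3\theta^{m-3k}\le1/4$.
Without a clique, at most $\binom k2-1$ pairs are ever satisfied. With a clique,
add one uniform element of $\F_q^3$ to all the $g_i$ and repeat periodically.
This process is admissible and satisfies all $\binom k2$ pairs. As $\|x\|^2$ is
fixed by the marginals, the two cases are separated by a known interval of
length $1/c$ in the value of $\cE(\mu)$.

After rescaling into the ball of radius $1/100$, the gap is at least
$2^{-O(k)}n^{-O(1)}$. Lemma~\ref{lem:reduce} gives a three-group instance of
polynomial size with a gap of the same form, and splitting a group handles
$K>3$. An algorithm polynomial in $\mathsf{size}$ and $1/\eta$ would therefore
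decide the clique problem in time $2^{O(k)}n^{O(1)}$. \qed

\end{document}
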